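# How Large Must a t-Statistic Be to Survive Anticipation? Bounds for Treatment Effects with Many Strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong (2021) bounds a treatment effect under anticipation by rescaling the difference-in-differences estimand, and gives a fixed t-statistic cutoff above which a finding is safe from opposite-signed anticipation. I ask what happens when those assumptions hold separately in each of $K$ strata. The stratum estimates are taken to be independent and normal with known variances. No fixed cutoff survives. For balanced strata whose standardized effects follow a fixed bounded profile up to scale, I find the asymptotically best confidence sets. They approach the identified set in steps, which occur when the t-statistic is of order $K^{1/4},K^{3/8},K^{5/12},\dots$. Each step is the solution of a moment problem. I derive the exact power envelope at every step and attain all of them with one confidence set that is valid in finite samples. In the worst case over nonnegative stratum effects, rejecting a zero average effect requires a t-statistic of exact order $\sqrt K/(\log K)^{3/2}$.

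## 1 Introduction

This paper studies how much evidence is needed to establish an average treatment effect when different groups anticipate a policy to different degrees. Anticipation contaminates the pre-treatment outcomes on which a difference-in-differences (DID) comparison relies. Gong (2021) handles it with two restrictions: at most a share $\pi$ of the treated anticipate, and their reaction is no larger than the treatment effect. The effect is then a positive multiple of the DID estimand, so its sign is identified. If reaction and effect have opposite signs, Gong shows that a t-statistic above 3.3 stays significant at the 5% level for every $\pi$.

Gong also suggests imposing the restrictions within subgroups or covariate cells. Suppose, for instance, that a retirement incentive is anticipated more widely in some school districts than in others. Every district's sign is still identified. The sign of the average need not be, because anticipation can magnify gains in some districts and leave losses in others unchanged. The researcher must then use noisy district estimates to rule out large offsetting effects. What replaces the number 3.3?

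I answer this question for independent normal stratum estimates with known variances. First, no cutoff on the pooled t-statistic alone is valid once $K\ge2$. A valid closed-form rule uses one more number, a heterogeneity statistic.

Second, I characterize optimal inference when the strata are many and balanced, and their standardized effects are drawn, up to scale, from a fixed bounded distribution. If the t-statistic is $o(K^{1/4})$, no valid test of a zero average effect has limiting power above its level. Between the orders $K^{1/2-1/(4r)}$ and $K^{1/2-1/(4r+4)}$, the best attainable bounds are those of a researcher who knows only $2r$ moments of the stratum effects. At each transition I obtain the power envelope with its exact constant. One confidence set attains all these envelopes without knowledge of the distribution or the signal strength.

Third, for balanced strata I find the worst case over all nonnegative stratum effects. The sign of the average is identified there, yet detecting it can require a t-statistic of order $\sqrt K/(\log K)^{3/2}$. This order also suffices. The dependence on $\pi$ is determined up to absolute constants.

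The paper belongs to the literature on anticipation, including Malani and Reif (2015), Gong (2021) and Fenaroli (2026). Fenaroli combines anticipation proportional to the effect with violations of parallel trends. The question here concerns the statistical cost of averaging many such bounds. The intervals of Imbens and Manski (2004) and Stoye (2009) need asymptotically unbiased normal estimates of the bounds, which the plug-in estimates here are not. Vilfort (2026) develops inference that is robust to the weights placed on group effects. My closed-form interval is a standard construction in that spirit, and the new point about it is its optimality at the first step.

The paper is also related to inference on the $\ell_1$ norm of a normal mean. Moment matching and unbiased Hermite estimation come from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The worst-case error of the Cai–Low estimator would call for a t-statistic of order $\sqrt{K/\log K}$ here. Kania, Manole, Wasserman and Balakrishnan (2025) give worst-case rates for testing that norm, up to logarithms. My envelopes are instead exact and specific to each profile of effects. The order $K^{1/4}$ is familiar from Li (1989) and Ingster and Suslina (2003), and exponents set by the number of matched moments occur in mixture estimation (Heinrich and Kahn, 2018; Wu and Yang, 2020).

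Finally, the worst-case lower bound adapts priors of Juditsky and Nemirovski (2002). Blanchard, Carpentier and Gutzeit (2018) used them to obtain a factor $(\log K)^{-3/2}$ in a lower bound for testing the orthant, with an upper bound lacking that factor. For the present problem I prove a matching upper bound.

Section 2 gives the setup, and Section 3 derives the bounds. Section 4 contains the inference results. Section 5 illustrates them, Section 6 discusses their scope, and Section 7 concludes. Proofs are in the appendix.

## 2 Setup and Assumptions

### 2.1 The Stratified Difference-in-Differences Model

There are two periods and $K$ strata. Unit $i$ has an observed treatment $D_i\in\{0,1\}$, received in period 1, and an unobserved anticipation status $A_i\in\{0,1\}$. Outcomes are real-valued. Let $Y_{i0}(0)$ and $Y_{i1}(0)$ be the outcomes with neither treatment nor anticipation. Control units realize both. Treated units realize $Y_{i1}(1)$ in period 1, and they realize $Y_{i0}(0)$ in period 0 unless they anticipate. Within stratum $k$, define

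$$\mu_k=\mathbb E_k[Y_{i1}(1)-Y_{i1}(0)\mid D_i=1],\qquad \tau_k=\mathbb E_k[Y_{i0}-Y_{i0}(0)\mid D_i=A_i=1].$$

Let $p_k$ be the share of treated units who anticipate, and let $m_k$ be the DID estimand. The parameter of interest is $\mu=\sum_kw_k\mu_k$, for known positive weights summing to one.

**Assumption 2.1 (Anticipation).** In every stratum, the untreated outcomes follow parallel trends, $p_k\le\pi$ and $|\tau_k|\le|\mu_k|$. Here $\pi\in(0,1)$ is known.

These are Gong's conditions, imposed stratum by stratum. They give $m_k=\mu_k-p_k\tau_k$, so $\mu_k=c_km_k$ for some $c_k\in[\underline c,\bar c]$. The range depends on which sign restriction the researcher adds.

| Restriction | $[\underline c,\bar c]$ | $\kappa=(\bar c-\underline c)/(\bar c+\underline c)$ |
|---|---|---|
| $\tau_k\mu_k\le0$ | $[1/(1+\pi),\,1]$ | $\pi/(2+\pi)$ |
| $\tau_k\mu_k\ge0$ | $[1,\,1/(1-\pi)]$ | $\pi/(2-\pi)$ |
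| none | $[1/(1+\pi),\,1/(1-\pi)]$ | $\pi$ |

All results cover the three cases. I also write

$$c=\frac{\underline c+\bar c}2,\qquad \Gamma=\frac{\bar c}{\underline c}=\frac{1+\kappa}{1-\kappa},\qquad \gamma^2=\frac{\kappa^2}{1-\kappa^2}=\frac{(\Gamma-1)^2}{4\Gamma}.$$

### 2.2 Sampling

**Assumption 2.2 (Sampling).** The estimates $\hat m_k\sim\mathcal N(m_k,s_k^2)$ are independent, and the $s_k>0$ are known.

Put $Z_k=\hat m_k/s_k$ and $\theta_k=m_k/s_k$, and write $P_\theta$ for the law of $Z$. The t-statistic that ignores anticipation is

$$T=\frac1s\sum_kw_k\hat m_k,\qquad s^2=\sum_kw_k^2s_k^2,$$

and its mean is denoted by $t$. The optimality results use one more condition.

**Assumption 2.3 (Balance).** The product $w_ks_k$ does not depend on $k$. Units are chosen so that $cw_ks_k=1/K$.

Let $I(\theta)$ be the identified set for $\mu$. Fix a significance level $\alpha\in(0,1/2)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. A sequence of possibly randomized confidence sets $CS$ based on $Z$ is *valid* if

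$$\liminf_{K\to\infty}\ \inf_{\theta\in\mathbb R^K}\ \inf_{\mu\in I(\theta)}P_\theta(\mu\in CS)\ge1-\alpha .$$

All limits are taken as $K\to\infty$ with $\alpha$ and $\kappa$ fixed.

## 3 Upper and Lower Bounds for Treatment Effects

### 3.1 The Identified Set

Adding up Gong's intervals gives the starting point.

**Theorem 1.** *Under Assumption 2.1, the sharp identified set for $\mu$ is*

$$c\Big[\sum_kw_km_k-\kappa\sum_kw_k|m_k|,\ \ \sum_kw_km_k+\kappa\sum_kw_k|m_k|\Big].$$

*Under Assumption 2.2 with $K\ge2$, for every $t^*$ the rule that rejects $\mu=0$ when $|T|>t^*$ has size one.*

This does not contradict Gong's cutoff, which assumes $|\tau|\le|\mu|$ in the pooled population. That pooled restriction forces net anticipation to vanish whenever gains and losses cancel. The stratum restrictions do not.

For a distribution $\rho$ on $\mathbb R$, let $M_j(\rho)=\int x^j\,d\rho$ and $N(\rho)=\int|x|\,d\rho$. Applied to a vector, these symbols refer to the empirical distribution of its entries. Under Assumption 2.3,

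$$I(\theta)=[M_1(\theta)-\kappa N(\theta),\ M_1(\theta)+\kappa N(\theta)],\qquad t=\sqrt K\,M_1(\theta).$$

### 3.2 Bounds from Finitely Many Moments

A *profile* is a compactly supported distribution $\nu$ with mean one. It describes the standardized stratum estimands relative to their average, and it may charge negative values. For $r\ge1$, let $\mathcal R_r$ be the set of distributions with a finite moment of order $2r$ and the same first $2r-1$ moments as $\nu$. Define $B_0=\infty$ and

$$B_r=\sup\{N(\rho):\rho\in\mathcal R_r,\ M_{2r}(\rho)\le M_{2r}(\nu)\},$$

$$\Delta_r(y)=\inf\{M_{2r}(\rho)-M_{2r}(\nu):\rho\in\mathcal R_r,\ N(\rho)\ge y\},$$

with $\inf\emptyset=\infty$. Relative to the average estimand, the identified set has endpoints $1\pm\kappa N(\nu)$. The moment information in $B_r$ supports the wider endpoints $1\pm\kappa B_r$. The number $\Delta_r(y)$ is the smallest increase in the moment of order $2r$ that makes the values $1\pm\kappa y$ possible.

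**Lemma 1.** *For every profile and every $r\ge1$:*

*(a) $B_r$ is attained, is nonincreasing in $r$, and converges to $N(\nu)$.*

*(b) If $\nu$ has at most $r$ support points, then $B_r=N(\nu)$. The converse holds when $\nu$ is supported on $[0,\infty)$.*

*(c) If $y>B_r$, then $\Delta_r(y)>0$.*

*(d) If $y<B_{r-1}$, then $\Delta_r(y)<\infty$. Moreover, for every $\varepsilon>0$ some finitely supported $\rho\in\mathcal R_r$ satisfies $N(\rho)>y$ and $M_{2r}(\rho)-M_{2r}(\nu)<\Delta_r(y)+\varepsilon$.*

The inequality $N(\rho)^2\le M_2(\rho)$ is an equality for distributions on $\{-y,y\}$. Hence

$$B_1=\sqrt{M_2(\nu)},\qquad \Delta_1(y)=y^2-M_2(\nu)\quad\text{for }y\ge1 .$$

**Example 1.** With constant effects, $B_1=N(\nu)=1$.

**Example 2.** Suppose a share $p<1$ of strata have a common effect and the rest have none. Then $B_1=p^{-1/2}$ and $B_2=1$.

**Example 3.** If $\nu$ is uniform on $[0,2]$, then $B_r>1$ for all $r$ and $B_r\to1$. The sequence has infinitely many distinct values.

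## 4 Estimation and Inference

### 4.1 Two Confidence Sets

The first set has a closed form and does not need balance. Let $Q=\sum_kZ_k^2-T^2$, which is Cochran's heterogeneity statistic when the weights are inverse variances. Let $F_\lambda$ be the distribution function of $\chi^2_{K-1}$ with noncentrality $\lambda$. For $\beta\in(0,\alpha)$, define

$$\bar\lambda=\sup\{\lambda\ge0:F_\lambda(Q)\ge\alpha-\beta\},\qquad T_\pm=T\pm z_{\beta/2},$$

with $\bar\lambda=0$ if the set is empty. Then

$$CS^Q=cs\Big[T_--\kappa\sqrt{T_-^2+\bar\lambda},\ \ T_++\kappa\sqrt{T_+^2+\bar\lambda}\Big].$$

This interval excludes zero exactly when

$$|T|>z_{\beta/2}+\gamma\sqrt{\bar\lambda}. \tag{1}$$

The second set uses all moments. Let $H_j(x)=\mathbb E(x+i\xi)^j$, with $\xi\sim\mathcal N(0,1)$, be the Hermite polynomials. The statistic $\hat M_j=K^{-1}\sum_kH_j(Z_k)$ has mean $M_j(\theta)$ and variance $v_j(\theta)/K$, where

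$$v_j(\theta)=\sum_{l=0}^{j-1}\binom jl^2(j-l)!\,M_{2l}(\theta).$$

Set $\beta_K=\alpha/(2+\log K)$. For a candidate $\vartheta\in\mathbb R^K$ with $0<|M_1(\vartheta)|<1$, let $d(\vartheta)$ be the positive even integer nearest to

$$\frac{\log K}{2\log(1/|M_1(\vartheta)|)},$$

taking the smaller in a tie. For other candidates let $d(\vartheta)=2$. Let $q(\vartheta)$ be the $(\alpha-\beta_K)$-quantile of $\hat M_{d(\vartheta)}$ under $P_\vartheta$. Let $\mathcal C$ contain the candidates that satisfy

$$K\big(\hat M_j-M_j(\vartheta)\big)^2\le 2^jv_j(\vartheta)/\beta_K\quad\text{for all }j\ge1, \tag{2}$$

$$\hat M_{d(\vartheta)}\ge q(\vartheta), \tag{3}$$

and define $CS^*=\bigcup_{\vartheta\in\mathcal C}I(\vartheta)$.

Projecting a confidence region for a distribution of effects is the approach of Ignatiadis and Wager (2022). Spending a small error probability on preliminary restrictions follows Berger and Boos (1994). The additional device is to spend almost all of $\alpha$ on one side of one moment, namely the one that is barely estimable at the candidate's signal strength. That moment is chosen by the candidate rather than by the data, so the choice costs no coverage.

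**Theorem 2.** *Under Assumptions 2.1 and 2.2, for every $K\ge2$ and every $\theta$, each of $CS^Q$ and $CS^*$ contains $I(\theta)$ with probability at least $1-\alpha$, simultaneously for all $\pi$.*

### 4.2 Main Results

Validity is required at every $\theta$. Accuracy is evaluated under the following sequence.

**Assumption 4.1 (Profile).** $\theta_k=\delta_Ku_k$, where $\delta_K>0$ and the $u_k$ are independent draws from a fixed profile $\nu$.

Let $\mathbb P_K$ be the resulting law of $Z$, and let $t_K=\sqrt K\delta_K$ be the expected t-statistic. Neither $\nu$ nor $\delta_K$ is known to the researcher. Write

$$\mu_K(x)=\delta_K(1+\kappa x),\qquad J_K(y)=\big(\mu_K(-y),\,\mu_K(y)\big).$$

To first order, the identified set is $J_K(N(\nu))$.

**Theorem 3 (Attainable bounds).** *Let Assumptions 2.1–2.3 and 4.1 hold.*

*(i) Let $r\ge0$ and $t_K/K^{1/2-1/(4r+4)}\to0$. For every valid $CS$ and every $x$ with $|x|<B_r$,*
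$$\liminf\mathbb P_K\big(\mu_K(x)\in CS\big)\ge1-\alpha .$$

*(ii) Let $r\ge1$ and $t_K/K^{1/2-1/(4r)}\to\infty$. For every $y>B_r$,*
$$\mathbb P_K\big(CS^*\subset J_K(y)\big)\to1 .$$

Between two consecutive critical orders, the best attainable bounds are therefore $J_K(B_r)$. More data within such a range do not improve them to first order. With $r=0$, part (i) says that no fixed multiple of $\delta_K$, including zero, can be rejected with limiting probability above $\alpha$ while $t_K=o(K^{1/4})$. In Example 3, no valid confidence set shrinks to the identified set as long as $t_K\le K^{1/2-\varepsilon}$ for some $\varepsilon>0$.

The next theorem describes the passage from one step to the next.

**Theorem 4 (Power envelope).** *Let Assumptions 2.1–2.3 and 4.1 hold. Let $r\ge1$, $B_r<|x|<B_{r-1}$, and $t_K^{2r}/K^{r-1/2}\to\Lambda\in(0,\infty)$. Every valid $CS$ satisfies*

$$\limsup\mathbb P_K\big(\mu_K(x)\notin CS\big)\le\Phi\left(\frac{\Lambda\,\Delta_r(|x|)}{\sqrt{(2r)!}}-z_\alpha\right).$$

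*For $CS^*$, the probability converges to this bound. When $r=1$, the same holds for $CS^Q$ with $\beta=\beta_K$.*

The bound applies even to a procedure tailored to $\nu$, $\delta_K$ and $x$. There is thus no asymptotic cost to not knowing them. Nor is there a cost to covering the whole identified set. The one-sided critical value serves for both endpoints because both depend on the same upper confidence limit for $N(\theta)$.

Taking $x=-1/\kappa$ answers the question in the title. Define $\kappa_r=1/B_r$, so that

$$0=\kappa_0<\kappa_1\le\kappa_2\le\cdots\to1/N(\nu).$$

The limit is the value of $\kappa$ at which the identified set reaches zero.

**Corollary 1.** *Let Assumptions 2.1–2.3 and 4.1 hold, and suppose $\kappa_{r-1}<\kappa<\kappa_r$. The critical order of the t-statistic for rejecting $\mu=0$ is $K^{1/2-1/(4r)}$. Below this order, no valid test has limiting power above $\alpha$. Above it, the power of $CS^*$ tends to one. At this order, $CS^*$ attains the envelope of Theorem 4 with $|x|=1/\kappa$.*

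The case $r=1$ applies when $\operatorname{Var}(\nu)<\gamma^{-2}$. The best power is then the limit of

$$\Phi\left(\frac{t_K^2\,\{\gamma^{-2}-\operatorname{Var}(\nu)\}}{\sqrt{2K}}-z_\alpha\right).$$

In Example 2, the critical order jumps from $K^{1/4}$ to $K^{3/8}$ as $\kappa$ passes $\sqrt p$. Every exponent occurs, because a nonnegative profile with exactly $r$ support points has $\kappa_{r-1}<\kappa_r=1$.

Widening the plug-in bounds is much less efficient. Since $\mathbb E|Z_k|\ge\mathbb E|\xi|>0.79$, the law of large numbers shows that $I(Z)$ contains zero with probability tending to one whenever $t_K\le0.79\,\kappa\sqrt K$.

### 4.3 Effects of a Common Sign

A researcher who knows that all stratum effects share a sign can use the ordinary t-test. The situation is very different when this is true but not known. Define

$$\Theta_K(C)=\Big\{\theta\in[0,\infty)^K:\ \sqrt K\,M_1(\theta)\ge C\gamma^2\sqrt K/(\log K)^{3/2}\Big\}.$$

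**Theorem 5 (Worst case).** *Let Assumptions 2.1–2.3 hold. There are absolute constants $0<C_0<C_1$ such that, for every fixed $\kappa\in(0,1)$:*

*(i) every valid $CS$ satisfies $\limsup\,\inf_{\theta\in\Theta_K(C_0)}P_\theta(0\notin CS)\le\alpha$;*

*(ii) there is a valid $CS^{**}\subset CS^*$ with $\inf_{\theta\in\Theta_K(C_1)}P_\theta(0\notin CS^{**})\to1$.*

Being a valid subset of $CS^*$, the set $CS^{**}$ also attains the bounds in Theorems 3 and 4.

The rate is smaller by a factor $\log K$ than the one suggested by minimax estimation of $N(\theta)$. The test needs a smooth minorant of $x-\kappa|x|$ that is accurate only for $x\ge0$. The minorant may fall exponentially for $x<0$, which permits a much closer fit at the kink.

## 5 Numerical Illustration

In Gong's early retirement application, reaction and effect have opposite signs. Then $\kappa<1/3$ for every $\pi$, and (1) gives a rule that is valid whatever the share of anticipators:

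$$|T|>z_{\beta/2}+\sqrt{\bar\lambda/8}.$$

Take $\alpha=0.05$ and $\beta=0.025$, and suppose $Q=K-1$, so that the data show no heterogeneity. The first row below evaluates the rule using a normal approximation to $F_\lambda$. The second gives the threshold $0.79\sqrt K/3$ for the plug-in bounds at $\kappa=1/3$, before any margin for sampling error is added.

| $K$ | 100 | 1,000 | 10,000 |
|---|---|---|---|
| Cutoff in (1) | 4.4 | 5.7 | 8.2 |
| Plug-in threshold, without margin | 2.6 | 8.3 | 26.3 |

The term $z_{\beta/2}=2.24$ is a sizable part of these cutoffs. The limit in Theorem 4 should therefore not be read as an accurate power calculation at these values of $K$.

## 6 Discussion

The choice of strata is an assumption about behavior. Assumption 2.1 allows the factor $c_k$ to vary freely across strata and to depend on the sign of $m_k$. A researcher who believes that $c_k$ is constant within larger groups should pool within those groups first, which lowers $K$.

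The results have several limits. The procedures are analyzed only for independent normal estimates with known variances, and optimality is proved only under balance. Corollary 1 leaves out the countably many boundary values $\kappa=\kappa_r$. The constants in the proof of Theorem 5 are crude, so that theorem determines an order and not a practical cutoff. Finally, I give no algorithm for computing $CS^*$. The set $CS^Q$ is the one intended for routine use. With opposite signs, its optimality for testing $\mu=0$ covers every profile with variance at most eight.

## 7 Conclusion

Anticipation bounds that identify the sign of the effect in each stratum do not make the sign of the average easy to learn. In the balanced normal model, the data reveal the distribution of stratum effects one moment at a time, and the best confidence sets can narrow only when a new even moment becomes estimable. The fixed cutoff for one population gives way to the orders $K^{1/4},K^{3/8},\dots$, with worst case $\sqrt K/(\log K)^{3/2}$ over nonnegative effects. Extending the envelopes to unbalanced strata and to cohorts that share a control group remains open.

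## Appendix

Throughout, $C$ denotes a constant that does not depend on $K$ and may change from line to line. I write $x^\pm=\max(\pm x,0)$, $\xi_k=Z_k-\theta_k$ and $\delta=\delta_K$.

### Proof of Theorem 1

The interval is the range of $\sum_kw_kc_km_k$ over $c_k\in[\underline c,\bar c]$. For sharpness, fix the observed distribution and any such $c_k$. Let $A_i$ be Bernoulli$(\pi)$, independent of the observed data, and set $\tau_k=(c_k-1)m_k/\pi$. For treated units in stratum $k$, define

$$Y_{i0}(0)=Y_{i0}-A_i\tau_k,\qquad Y_{i1}(0)=Y_{i1}-c_km_k .$$

Parallel trends holds, $\mu_k=c_km_k$, and $\tau_k=\mu_k(1-1/c_k)/\pi$. The last expression satisfies the magnitude restriction and the relevant sign restriction.

For the second claim, take $m_1=\Gamma n/w_1$, $m_2=-n/w_2$ and all other $m_k=0$. The lower bound is $\underline c\,\Gamma n-\bar c\,n=0$, while $t=(\Gamma-1)n/s\to\infty$ as $n\to\infty$. ∎

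### Proof of Lemma 1

I use two standard facts.

*Compactness.* A sequence of distributions with bounded $M_{2r}$ has a weakly convergent subsequence. Along it, $N$ and $M_1,\dots,M_{2r-1}$ converge by uniform integrability, and $M_{2r}$ of the limit is at most the lower limit of the $M_{2r}$'s.

*Richter's (1957) theorem.* Given a distribution and finitely many integrable functions, some finitely supported distribution gives those functions the same integrals.

(a) Attainment follows from compactness. The feasible sets are nested and contain $\nu$. As $r\to\infty$, every fixed moment of the maximizers eventually equals that of $\nu$. A compactly supported distribution is determined by its moments, so the maximizers converge weakly to $\nu$. Their second moments are bounded, and hence $B_r\to N(\nu)$.

(b) Suppose $\nu$ has at most $r$ support points. Choose a monic polynomial $\psi\ge0$ of degree $2r$ whose real zeros are exactly those points. Any feasible $\rho$ has $\int\psi\,d\rho\le\int\psi\,d\nu=0$, so it is carried by the same points. Its first $r-1$ moments then force $\rho=\nu$.

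Conversely, suppose $\nu$ is supported on $[0,\infty)$ and has more than $r$ support points. The vectors $(M_1,\dots,M_{2r})$ of finitely supported distributions form a convex set, which contains the vector of $\nu$. A supporting hyperplane there would give a nonzero polynomial $\psi\ge0$ of degree at most $2r$ with $\int\psi\,d\nu=0$. This is impossible, since such a polynomial has at most $r$ real zeros.

The vector of $\nu$ is therefore interior. It is thus also the vector of a mixture that puts some mass $\varepsilon>0$ at $-1$. That mixture has $N\ge1+2\varepsilon>N(\nu)$.

(c) If $\Delta_r(y)\le0$, compactness gives $\rho\in\mathcal R_r$ with $N(\rho)\ge y$ and $M_{2r}(\rho)\le M_{2r}(\nu)$. Hence $y\le B_r$.

(d) It suffices to find one $\rho'\in\mathcal R_r$ with $N(\rho')>y$. Indeed, this makes $\Delta_r(y)$ finite. One then mixes a near-minimizer with a small amount of $\rho'$ and applies Richter's theorem.

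For $r=1$, put equal masses at $1\pm n$ with $n$ large. If $y<N(\nu)$, take $\rho'=\nu$. So let $r\ge2$ and $N(\nu)\le y<B_{r-1}$, and suppose no such $\rho'$ exists. The convex set

$$\{(M_1(\rho),\dots,M_{2r-1}(\rho),v):\ \rho\text{ finitely supported},\ v<N(\rho)\}$$

then omits the point $(M_1(\nu),\dots,M_{2r-1}(\nu),y)$. By separation, there is a nonzero vector $(a_0,\dots,a_{2r-1})$ such that on this set

$$\sum_{j=1}^{2r-1}a_j\{M_j(\rho)-M_j(\nu)\}\ge a_0(v-y).$$

Letting $v\to-\infty$ shows $a_0\ge0$. Taking point masses shows

$$\psi(x):=a_0y+\sum_{j=1}^{2r-1}a_j\{x^j-M_j(\nu)\}\ge a_0|x|\quad\text{for all }x.$$

Since $\psi\ge0$, we have $a_{2r-1}=0$ and $a_{2r-2}\ge0$. If $\rho^*$ attains $B_{r-1}$, it follows that

$$a_0B_{r-1}\le\int\psi\,d\rho^*\le\int\psi\,d\nu=a_0y,$$

so $a_0=0$. Then $\psi$ is nonzero, nonnegative, of degree at most $2r-2$, and has $\nu$-integral zero. Thus $\nu$ has at most $r-1$ support points. Part (b) gives $B_{r-1}=N(\nu)\le y$, a contradiction. ∎

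### Proof of Theorem 2

The vector $\omega$ with $\omega_k=w_ks_k/s$ has unit length, and $T=\omega'Z$. Hence $Q$ has distribution function $F_\lambda$ with $\lambda=\|\theta\|^2-t^2$. By Theorem 1 and the Cauchy–Schwarz inequality,

$$I(\theta)\subset cs\big[t-\kappa\sqrt{t^2+\lambda},\ t+\kappa\sqrt{t^2+\lambda}\big].$$

Both endpoints increase with $t$, and the interval widens with $\lambda$. The event $t\in[T_-,T_+]$ fails with probability $\beta$. Since $F_\lambda(Q)$ is uniform, the event $\lambda\le\bar\lambda$ fails with probability at most $\alpha-\beta$. When both events hold, $I(\theta)\subset CS^Q$.

For $CS^*$, use the identities $H_j(\theta+\xi)=\sum_l\binom jl\theta^lH_{j-l}(\xi)$ and $\mathbb E[H_j(\xi)H_l(\xi)]=j!\,\mathbb I(j=l)$. They give the stated mean and variance of $\hat M_j$, together with

$$\sqrt K\{\hat M_j-M_j(\theta)\}=K^{-1/2}\sum_kH_j(\xi_k)+R_j,\qquad \mathbb E R_j^2=v_j(\theta)-j!. \tag{A.1}$$

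By Chebyshev's inequality, (2) fails at $\vartheta=\theta$ with probability at most $\sum_j2^{-j}\beta_K=\beta_K$. Condition (3) fails with probability $\alpha-\beta_K$. Hence $P_\theta(\theta\in\mathcal C)\ge1-\alpha$.

None of the events used above depends on $\pi$. ∎

### Proofs of Theorems 3 and 4

Fix $r\ge1$. Put $d=2r$ and $\Lambda_K=\sqrt K\delta^d=t_K^{2r}/K^{r-1/2}$.

**Step 1: An upper bound on power.** Suppose $\Lambda_K\to\Lambda\in[0,\infty)$ and $|x|<B_{r-1}$. Take $\rho$ from Lemma 1(d) with $y=|x|$, and put $h=M_d(\rho)-M_d(\nu)$. Let $\mathbb Q_K$ be the law of $Z$ when the $u_k$ are drawn from $\rho$.

Under this prior, $M_1(\theta)/\delta\to1$ and $N(\theta)/\delta\to N(\rho)>|x|$ in probability. Hence $\mu_K(x)\in I(\theta)$ with probability tending to one, and validity gives

$$\limsup\mathbb Q_K(\mu_K(x)\notin CS)\le\alpha .$$

Relative to the standard normal law, one coordinate of $Z$ has density

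$$f_\rho(z)=\int e^{\delta uz-\delta^2u^2/2}\,d\rho(u)=\sum_{j\ge0}\frac{\delta^jM_j(\rho)}{j!}H_j(z) \tag{A.2}$$

under $\mathbb Q_K$, and density $f_\nu$ under $\mathbb P_K$. Both priors have compact support and $\delta\to0$. Taylor's theorem in $\delta$ therefore gives, uniformly in $z$,

$$f_\nu(z)-f_\rho(z)=-\frac{\delta^dh}{d!}H_d(z)+O(\delta^{d+1}e^{C|z|}),\qquad|\log f_\rho(z)|\le C\delta(1+|z|).$$

Thus $W=\delta^{-d}(f_\nu/f_\rho-1)$ is bounded in absolute value by $Ce^{C|z|}$ and converges pointwise to $-hH_d/d!$. Under $\mathbb Q_K$, the variables $W(Z_k)$ are independent with mean zero, variance tending to $h^2/d!$, and bounded fourth moments. In particular, $\max_k\delta^d|W(Z_k)|\to0$ in probability. By Lyapunov's theorem, under $\mathbb Q_K$,

$$\log\frac{d\mathbb P_K}{d\mathbb Q_K}=\delta^d\sum_kW(Z_k)-\frac{\delta^{2d}}2\sum_kW(Z_k)^2+o_P(1)\ \Rightarrow\ \mathcal N\Big(-\frac{\Lambda^2h^2}{2\,d!},\frac{\Lambda^2h^2}{d!}\Big).$$

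The Neyman–Pearson lemma and Le Cam's third lemma yield

$$\limsup\mathbb P_K(\mu_K(x)\notin CS)\le\Phi\big(\Lambda|h|/\sqrt{d!}-z_\alpha\big).$$

When $\Lambda h=0$, the total variation distance tends to zero and the same bound holds.

Taking $\Lambda=0$, with $r+1$ in place of $r$, proves Theorem 3(i). If also $|x|>B_r$, then $0<h<\Delta_r(|x|)+\varepsilon$. Letting $\varepsilon\downarrow0$ proves the inequality in Theorem 4.

**Step 2: A favorable event.** Now suppose $\Lambda_K\to\Lambda\in(0,\infty]$ and $y>B_r$. Fix any number $h$ with $0<h<\Delta_r(y)$. Since $\delta\ge K^{-1/(2d)}/C$,

$$K^{-1/2}\le C\delta^d,\qquad K^{-1/d}\le C\delta K^{-1/(2d)},\qquad K^{-1/2}\le C\delta^jK^{-1/(2d)}\quad(1\le j<d). \tag{A.3}$$

Under Assumption 4.1, $M_j(\theta)/\delta^j\to M_j(\nu)$ in probability and $v_j(\theta)\le C(1+\delta^{2j-2})$. Hence $\hat M_j/\delta^j\to M_j(\nu)$ in probability for $j<d$, and also for $j=d$ if $\Lambda=\infty$. If $\Lambda<\infty$, then (A.1) gives

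$$\hat M_d/\delta^d\Rightarrow\mathcal N\big(M_d(\nu),\,d!/\Lambda^2\big). \tag{A.4}$$

Let $E_K$ be the event

$$\max_{j<d}\big|\hat M_j/\delta^j-M_j(\nu)\big|\le\varepsilon_K,\qquad \hat M_d+z_\alpha\sqrt{d!/K}\le\delta^d\{M_d(\nu)+h\}.$$

If $\varepsilon_K\to0$ slowly enough, then $\mathbb P_K(E_K)\to\Phi(\Lambda h/\sqrt{d!}-z_\alpha)$, where $\Phi(\infty)=1$.

**Step 3: For large $K$, the event $E_K$ implies $CS^*\subset J_K(y)$.** Suppose not. Then along a subsequence there are data in $E_K$ and candidates $\vartheta\in\mathcal C$ with $I(\vartheta)\not\subset J_K(y)$. Fix these deterministic sequences. Put $\sigma=M_d(\vartheta)^{1/d}$ and $\ell=\beta_K^{-1/2}$, so that $\ell\to\infty$ and $\ell=O(\sqrt{\log K})$.

Jensen's inequality for $2l\le d$, and the monotonicity of vector $p$-norms for $2l>d$, give

$$M_{2l}(\vartheta)\le\sigma^{2l}\max\{1,K^{2l/d-1}\}. \tag{A.5}$$

For $j\le d$, it follows that

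$$v_j(\vartheta)\le C\{1+M_{2j-2}(\vartheta)\}\le C(1+\sigma^{2j-2}K^{1-2/d}).$$

Condition (2) then gives

$$|\hat M_j-M_j(\vartheta)|\le C\ell\,(K^{-1/2}+\sigma^{j-1}K^{-1/d}). \tag{A.6}$$

On $E_K$ we have $\hat M_d\le C\delta^d$. So (A.3) and (A.6) with $j=d$ give $\sigma^d\le C\ell(\delta^d+\sigma^{d-1}\delta)$, and hence $\sigma\le C\ell\delta$. Substituting this into (A.6) gives

$$\frac{|\hat M_j-M_j(\vartheta)|}{\delta^j}\le\frac{C\ell}{\sqrt K\delta^j}+C\ell^jK^{-1/(2d)}\qquad(j\le d). \tag{A.7}$$

By (A.3), the right side vanishes for $j<d$. Therefore

$$M_j(\vartheta)/\delta^j\to M_j(\nu)\qquad(j<d). \tag{A.8}$$

I next show that, along a further subsequence,

$$\limsup M_d(\vartheta)/\delta^d\le M_d(\nu)+h. \tag{A.9}$$

If $\Lambda_K\ge\ell^2$ infinitely often, this follows from (A.7) with $j=d$ and the definition of $E_K$.

Otherwise $\delta=K^{-1/(2d)+o(1)}$. By (A.8) with $j=1$, we then have $d(\vartheta)=d$ for large $K$. Also $\sigma\le K^{-1/(2d)+o(1)}$, so (A.5) gives $M_{2l}(\vartheta)\to0$ for $1\le l<d$. Thus $v_d(\vartheta)\to d!$. By (A.1), the law of $\sqrt K\{\hat M_d-M_d(\vartheta)\}$ under $P_\vartheta$ tends to $\mathcal N(0,d!)$, and so

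$$q(\vartheta)=M_d(\vartheta)-\{z_\alpha+o(1)\}\sqrt{d!/K}.$$

Condition (3), the definition of $E_K$ and (A.3) now give (A.9).

By (A.8), (A.9) and compactness, the empirical distributions of $\vartheta/\delta$ have a limit point $\rho\in\mathcal R_r$ with $M_d(\rho)\le M_d(\nu)+h$. Since $I(\vartheta)\not\subset J_K(y)$ and $M_1(\vartheta)/\delta\to1$, this limit has $N(\rho)\ge y$. Hence $\Delta_r(y)\le h$, a contradiction.

Letting $h\uparrow\Delta_r(y)$, we conclude that

$$\liminf\mathbb P_K\big(CS^*\subset J_K(y)\big)\ge\Phi\big(\Lambda\Delta_r(y)/\sqrt{d!}-z_\alpha\big).$$

With $\Lambda=\infty$, this is Theorem 3(ii). With $y=|x|$, it proves attainment in Theorem 4, because $\mu_K(x)\notin J_K(|x|)$ and $CS^*$ is valid.

**Step 4: The closed-form set.** Let $r=1$, $\Lambda\in(0,\infty)$ and $B_1<y<|x|$. Then $t_K^2=\Lambda_K\sqrt K$, $cs=K^{-1/2}$, and $T_\pm/t_K\to1$ in probability. Since $Q-K=K(\hat M_2-\hat M_1^2)$, (A.4) gives

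$$(Q-K)/\sqrt{2K}\Rightarrow\mathcal N\big(\Lambda\{M_2(\nu)-1\}/\sqrt2,\ 1\big).$$

Put $\lambda_0=(y^2-1)t_K^2$. The $(\alpha-\beta_K)$-quantile of $F_{\lambda_0}$ is $K+\lambda_0-\{z_\alpha+o(1)\}\sqrt{2K}$. The statistic $Q$ falls below it with limiting probability

$$\Phi\big(\Lambda\{y^2-M_2(\nu)\}/\sqrt2-z_\alpha\big).$$

On that event $\bar\lambda\le\lambda_0$, because $F_\lambda(Q)$ decreases in $\lambda$. Then $CS^Q\subset J_K(y+o_P(1))$. Letting $y\uparrow|x|$ completes the proof.

Corollary 1 follows from Theorem 3(i) with $r-1$, Theorem 3(ii) and Theorem 4, because $\mu_K(-1/\kappa)=0$. ∎

### Proof of Theorem 5

The lower endpoint of $I(\theta)$ is $(1-\kappa)K^{-1}\sum_k(\theta_k^+-\Gamma\theta_k^-)$.

**Part (i).** Put

$$L=\lceil\log K\rceil,\qquad U=\sqrt L/10,\qquad a=\kappa U/(2L^2).$$

Let $x_0,\dots,x_L$ be the extreme points of the Chebyshev polynomial of degree $L$ on $[a,a+U]$. Lagrange interpolation gives weights $l_i$ such that $\psi(-a)=\sum_il_i\psi(x_i)$ for all polynomials $\psi$ of degree at most $L$. These weights sum to one and alternate in sign. Taking $\psi$ to be the Chebyshev polynomial shows that $\sum_i|l_i|=\cosh(2L\operatorname{arsinh}\sqrt{2a/U})$. Hence

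$$1\le G:=\sum_il_i^+=\cosh^2\big(L\operatorname{arsinh}\sqrt{2a/U}\big)\le e^{2aL^2/U}=e^\kappa .$$

In particular, $G<3$. Since $e^\kappa\le1/(1-\kappa)$, we also have $\Gamma-G\ge\kappa/(1-\kappa)$.

Write $[x]$ for a unit mass at $x$, and consider the measures

$$\frac a8\Big(\frac1a[-a]+\sum_i\frac{l_i^+}{x_i}[x_i]\Big)\qquad\text{and}\qquad\frac a8\sum_i\frac{l_i^-}{x_i}[x_i].$$

Each has mass at most $(1+G)/8<1/2$. Their moments of orders $1,\dots,L+1$ agree, by the interpolation identity. Define

$$\epsilon=\frac{a\kappa}{16(1-\kappa)}=\frac{\kappa^2}{320(1-\kappa)L^{3/2}}\ge\frac{\gamma^2}{320L^{3/2}} .$$

Add to both measures a mass $\epsilon/U$ at $U$, which is below $1/2$ for large $K$. Put the remaining mass at zero, and call the resulting distributions $\rho^0$ and $\rho^1$.

They share $L+1$ moments and are supported in $[-2U,2U]$. The distribution $\rho^1$ is supported on $[0,\infty)$, and the common mean is at least $\epsilon$. Moreover,

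$$\int(x^+-\Gamma x^-)\,d\rho^0=\frac a8(G-\Gamma)+\epsilon\le-\epsilon .$$

Draw the $\theta_k$ independently from either distribution. The relevant sample averages fluctuate by $O_P(U/\sqrt K)=o_P(\epsilon)$. So, with probability tending to one, $0\in I(\theta)$ under $\rho^0$ and $\theta\in\Theta_K(1/700)$ under $\rho^1$.

By (A.2) with $\delta=1$ and the Cauchy–Schwarz inequality, the total variation distance between the two laws of $Z_1$ is at most

$$\Big(\sum_{j>L}\frac{4(2U)^{2j}}{j!}\Big)^{1/2}\le\Big(4\sum_{j>L}\Big(\frac{eL}{25j}\Big)^j\Big)^{1/2}\le\Big(4\sum_{j>L}9^{-j}\Big)^{1/2}\le3^{-L}.$$

The distance between the laws of $Z$ is at most $K3^{-L}\to0$. A valid set therefore excludes zero with probability at most $\alpha+o(1)$ under both priors. This proves (i) with $C_0=1/700$.

**Part (ii).** *The minorant.* Put

$$\Omega=\frac{(\log K)^{3/2}}{400},\qquad b=\frac2{\Gamma-1},\qquad \eta=\frac{\Gamma-1}{(4b+2)\Omega}=\frac{(\Gamma-1)^2}{(2\Gamma+6)\Omega}\le\frac{2\gamma^2}{\Omega}.$$

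Define the entire functions

$$F(z)=\cos\sqrt{\Omega z}-b\sqrt{\Omega z}\,\sin\sqrt{\Omega z},\qquad f(z)=z-\eta F(z)^2 .$$

For $x<0$, set $v=\sqrt{\Omega|x|}$. Then $F(x)=\cosh v+bv\sinh v\ge1+(b+\tfrac12)v^2$. Hence $F(x)^2\ge(4b+2)v^2$, and $f(x)\le\Gamma x$.

For $x\ge0$, the Cauchy–Schwarz inequality gives $F(x)^2\le1+b^2\Omega x$. Also $\eta b^2\Omega=2/(\Gamma+3)\le1/2$. Together these show

$$f(x)\le x^+-\Gamma x^-\quad(x\in\mathbb R),\qquad f(x)\ge x/2-\eta\quad(x\ge0). \tag{A.10}$$

*An unbiased estimator.* Let $\xi,\xi'$ be independent standard normal variables, and define the real function $g(x)=\mathbb Ef(x+i\xi')$. The function $f$ has order $1/2$, so its Taylor series may be integrated term by term. This gives

$$g(x+\xi)=\sum_{j\ge0}f^{(j)}(x)H_j(\xi)/j!,$$

and hence $\mathbb Eg(x+\xi)=f(x)$. The variable $\zeta=(\xi+i\xi')/\sqrt2$ satisfies $\mathbb E[\zeta^j\bar\zeta^{\,l}]=j!\,\mathbb I(j=l)$. Therefore

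$$\operatorname{Var}g(x+\xi)=\sum_{j\ge1}\frac{f^{(j)}(x)^2}{j!}\le\sum_{j\ge0}\frac{f^{(j+1)}(x)^2}{j!}=\mathbb E|f'(x+\zeta)|^2 .$$

With $w=\sqrt{\Omega z}$, we have $F'(z)=-\tfrac\Omega2\{(1+b)w^{-1}\sin w+b\cos w\}$. Each of $\cos w$, $\sin w$ and $w^{-1}\sin w$ is bounded in modulus by $e^{|\operatorname{Im}w|}$, and $\eta\Omega$ is constant. Thus

$$|f'(z)|^2\le C(1+\Omega|z|)\,e^{4|\operatorname{Im}w|}.$$

At $z=x+\zeta$, we have $|\operatorname{Im}w|^2=\Omega(|z|-\operatorname{Re}z)/2\le\Omega(x^-+|\zeta|)$. If $x\ge-3\sqrt{\log K}$, the weighted arithmetic–geometric mean inequality gives

$$4|\operatorname{Im}w|\le4\sqrt{\Omega x^-}+4\sqrt{\Omega|\zeta|}\le\frac{\sqrt3}5\log K+\frac{3\log K+|\zeta|^2}{20}.$$

Now $\sqrt3/5+3/20<1/2$, and $|\zeta|^2$ is standard exponential. For large $K$, it follows that

$$\operatorname{Var}g(x+\xi)\le\sqrt K\,(1+|x|)\qquad\text{for all }x\ge-3\sqrt{\log K}. \tag{A.11}$$

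*The test.* Let $S=K^{-1}\sum_kg(Z_k)$, and let $E$ be the event

$$S>\eta\qquad\text{and}\qquad\min_kZ_k\ge-2\sqrt{\log K}.$$

Set $CS^{**}=CS^*\cap(0,\infty)$ on $E$, and $CS^{**}=CS^*$ otherwise.

For validity, it suffices to show that $P_\theta(E)\to0$ uniformly over all $\theta$ with $\sum_k(\theta_k^+-\Gamma\theta_k^-)\le0$. If some $\theta_k<-3\sqrt{\log K}$, then $P_\theta(E)\le\Phi(-\sqrt{\log K})$. Otherwise $N(\theta)\le3(1+\Gamma)\sqrt{\log K}$. In that case (A.10) gives $\mathbb ES\le0$, and (A.11) gives

$$P_\theta(E)\le\frac{1+N(\theta)}{\sqrt K\,\eta^2}\le\frac{C(\log K)^{7/2}}{\sqrt K}.$$

For power, let $\theta\in\Theta_K(6400)$, so that $M_1(\theta)\ge8\eta$. By (A.10), $\mathbb ES-\eta\ge M_1(\theta)/4$. Chebyshev's inequality and a union bound give

$$1-P_\theta(E)\le\frac{16\{1+M_1(\theta)\}}{\sqrt K\,M_1(\theta)^2}+K\Phi\big(-2\sqrt{\log K}\big).$$

The right side tends to zero uniformly over $\Theta_K(6400)$. This proves (ii) with $C_1=6400$. ∎
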